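# Limits of Semantics-Free Symbol Processing in Noise-Tolerant Transformer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Smolensky et al. (2024) compile production systems into transformers. We prove a converse, and use it to determine the exact power of a broad class of networks.

We consider families of causal softmax transformers with fixed numbers of layers and heads, and only local and periodic positional information. Widths, weights and feed-forward maps are arbitrary and need not be computable. The networks must remain correct under every renaming of their symbols and under all attention errors of some fixed relative size. Apart from finitely many reserved tokens, they output only symbols already in their context. Their chain of thought is bounded by an arbitrary function of the prompt length.

Such a family solves a task if and only if one finite production system, equipped with approximate frequency polls, solves it. On inputs whose bits carry distinct names, these families decide **exactly P**. Heads that select the most recent match raise this to **exactly PSPACE**, and an external supply of fresh names raises it to **exactly the decidable problems**. The results are asymptotic and make no claim about training.

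**Note:** Section 1 can be read on its own as a summary.

## 1 Paper Synopsis: How Much Symbol Processing Can a Transformer Do?

Fodor and Pylyshyn (1988) argued that a neural network can be systematic only by implementing a symbolic architecture. Smolensky et al. (2024) show how a transformer can implement one. They write condition–action rules in a Production System Language, PSL, and compile them into weights. They close by asking whether an architectural component that their programs need is also needed by learned models.

A compiler cannot settle this, since a trained network might use a mechanism that no program resembles. An answer must cover all weights. We give one for networks that meet two demands on their behavior.

### 1.1 Semantics-Free, Noise-Tolerant Behavior

The first demand is that the choice of symbols should not matter. We call interchangeable symbols *names*, and require correctness however the names are permuted. Nothing is assumed about how names are embedded or processed.

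The second demand is that the answer should survive rounding. Attention scores and head outputs may be perturbed by a small fixed fraction of their range.

> **Box 1. Three Semantics-Free Tasks**
>
> *Templatic generation.* Continue `Q b c v d A d v b c . Q f v j k A` with `j k v f .`
>
> *Reassignment.* Given `a 0 b 1 a 1 b 0 ? a`, say whether the last value assigned to `a` was 1.
>
> *Indexed decision.* Given $a_1w_1\cdots a_nw_n\,?$ with distinct names $a_i$ and bits $w_i$, say whether $w$ belongs to a fixed language.

### 1.2 Research Questions

**(1) Questions**

- a. Must networks that meet these demands be equivalent to a production system?
- b. What can they compute, with no restriction on their width or on the growth of their chain of thought?
- c. Which architectural features change the answer?

### 1.3 Preview of Answers

Throughout, depth and head count are fixed, positional information is local or periodic, and networks copy names rather than choosing new ones. Section 4 gives the exact conditions.

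**(2) Answers**

- a. Yes. A single finite program solves the task at all lengths. It uses exact-match productions, cell-local rules, and one operation absent from PSL, an approximate frequency poll [Sec. 6].
- b. The indexed decision problems that these networks solve are exactly those in P [Sec. 7].
- c. Selecting the most recent match, PSL's `right_match` option, gives exactly PSPACE. A supply of fresh names gives exactly the decidable problems. With neither feature, Reassignment is unsolvable [Sec. 7].

In (2b), the networks for different input sizes may be unrelated, and their chains of thought may be exponentially long. Both the existence of a single algorithm and its polynomial running time are conclusions.

After related work and a case study, we treat the functional, algorithmic and implementational levels in turn, and then derive the complexity classes.

## 2 Related Work

### 2.1 Symbolic Descriptions of Transformers

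Over a fixed alphabet, masked hard attention recognizes the star-free languages (Yang et al., 2024), and leftmost tie-breaking is weaker than rightmost (Jerad et al., 2025). Huang et al. (2026) extract programs from trained networks. McCoy et al. (2026) find Tensor Product Representations (TPRs; Smolensky, 1990) in trained networks empirically.

The closest work on growing vocabularies is that of Sarrof et al. (2026), whose language C\*-RASP compares symbols by matching. Their learning model imposes translation invariance on the weights and penalizes non-local interactions. We assume no symmetry of the weights.

### 2.2 The Power of Chain of Thought

Merrill and Sabharwal (2024) obtain P from a single log-precision network limited to polynomially many steps. Non-uniform families reach P/poly (Li et al., 2024). Kraus et al. (2026) obtain Turing completeness on indexed inputs like ours, using exact counts and a successor operation on names. Brösamle (2026) relates latest-match attention to word-RAMs by storing its keys in dictionaries. Our upper bounds need no uniformity, width bound or polynomial step bound.

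### 2.3 Sources of the Methods

Our three classes parallel those of database rule languages that add facts, delete facts, or invent values (Abiteboul and Vianu, 1991). That noise reduces recurrent networks to finite automata was shown by Casey (1996) and Maass and Orponen (1998). Using Ramsey's theorem to remove dependence on names goes back to Yao (1981) and Naor and Stockmeyer (1995). Lemma (10) is a variant of the orthogonal decomposition of spreadable arrays (Dodos et al., 2021), and we prove the form we need.

## 3 A Motivating Case Study: Templatic Generation

A templatic prompt has the form $\mathsf Q\,q\,\mathsf A\,a\,.\,\mathsf Q\,q'\,\mathsf A$. The question $q$ alternates constituents and delimiters. The answer $a$ alternates some of those constituents with delimiters. The cue $q'$ is $q$ with new constituents, and the target is $a$ with the same replacements, followed by a period. No token repeats within $q$, $a$ or $q'$. Different fields share no tokens, and the new constituents share none with the example.

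The program of Smolensky et al. uses repeat blocks, non-causal attention, and state passed between generated cells. A fixed number of causal lookups also suffices.

**(3) Generating the token after $y$**

- a. If $y$ is absent from the example, look up the token $y'$ after its first occurrence. If $y'$ is also absent, output it. Otherwise replace $y$ by the token before the first occurrence of $y'$, which ends the corresponding old constituent.
- b. Look up the token $c$ after $y$ in $\mathsf A\,a\,.$ Output $c$ unless it occurs in $q$ but not in $q'$.
- c. In that case $c$ begins an old constituent. Look up the token $d$ before its first occurrence, and output the token after $d$ in $\mathsf Q\,q'$.

Noise-tolerant attention can do more than look things up, because it can estimate frequencies. For example, a network can print each name of an indexed prompt in turn, repeating it until it fills about half of the text. This takes exponentially many steps. A converse to the compiler must therefore allow frequency estimates, and a polynomial-time simulation cannot proceed token by token.

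## 4 Functional Level: Reliable Solutions of Semantics-Free Tasks

The names are $1,2,3,\dots$. There are also finitely many *reserved tokens*, including some end tokens and a start token. The start token begins every prompt and occurs nowhere else.

**(4) A semantics-free task**

- a. There is a set of prompts. Each has a set of *acceptable* continuations, which stop at their first end token.
- b. Permuting the names preserves prompts and acceptability.
- c. Acceptable continuations of $x$ have length at most $t(|x|)$, for some nondecreasing function $t$.

Continuations may contain a chain of thought, and $t$ may grow arbitrarily fast.

**(5) A network with $M$ names and error tolerance $\eta$**

- a. Cell $i$ starts in a state $x_i$ that is an arbitrary function of its token and of $i\bmod p$.
- b. Each of $L$ layers has $H$ heads. A head has arbitrary maps $\mathsf q,\mathsf k,\mathsf v$ from states to the unit ball of a Euclidean space of any dimension. For $j\le i$ its score is
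$$s_{ij}=\langle \mathsf q(x_i),\mathsf k(x_j)\rangle+\xi_{ij}.$$
- c. A *softmax head* has a parameter $\beta\ge0$ and returns
$$o_i=\frac{\sum_{j\le i}e^{\beta s_{ij}}\,\mathsf v(x_j)}{\sum_{j\le i}e^{\beta s_{ij}}}+\zeta_i .$$
- d. The errors are arbitrary, subject to $|\xi_{ij}|\le\eta$ and $\|\zeta_i\|\le\eta$.
- e. The new state of cell $i$ is an arbitrary function of $x_i$, $x_{i-1}$ and its $H$ head outputs. The next token is an arbitrary function of the last cell's final state.

Bounded queries and keys fit (5b) after rescaling, with their size absorbed into $\beta$. Thus $\eta$ is a relative error. Clause (5e) covers residual connections, normalization and MLPs. Iterating it covers any computation on a window of fixed width. Local and periodic positional information is also the kind singled out by Huang et al. (2025) in their study of length generalization.

**(6) Two optional features**

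- a. A *recency head* returns $\mathsf v(x_j)+\zeta_i$ for the largest $j\le i$ with $s_{ij}\ge0$. If there is none, it returns $\zeta_i$.
- b. With *fresh names*, a generated reserved token `new` is followed by an externally chosen name that has not yet appeared.

**(7) Reliability.** A task is *reliably solved* if there are $L,H,p$ and $\eta>0$ such that for every $n$, some network with $M\ge n+t(n)$ names has the following property. On every prompt of length at most $n$ over its names, and for every choice of errors and fresh names, it generates an acceptable continuation. Moreover, it never itself outputs a name absent from its context.

## 5 Algorithmic Level: Production Systems with Polls

A program has a finite set of constants, including the reserved tokens. The state of a cell is a tuple of registers, each holding a constant or a name. The *type* $\tau(z)$ of a tuple $z$ records which entries are which constants, and the equalities and order relations among its names. Tuples of a given length have finitely many types.

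Cell $i$ starts with its token and $i\bmod p$. A program is a finite sequence of steps, each of which appends registers to every cell.

**(8) Steps**

- a. A *local step* appends a constant or a copy of a register, chosen by a table from the cell's type.
- b. A *shift* copies specified registers of cell $i-1$, or nil constants if $i=1$.
- c. A *production* selects a cell $j\le i$ satisfying its Condition, and copies specified registers of $j$. It records whether a match was found, and writes nil constants if not. Conditions are built from tests $u=v$, where $u$ is a constant or a register of $j$, and $v$ is a constant or a register of $i$.
  - A *leftmost* production has a conjunction of tests and negated tests as its Condition, as in PSL, and selects the first match.
  - A *rightmost* production has any Boolean combination of tests, and selects the last match.
- d. A *poll* has an integer precision $g$ and examines $r$ specified registers. A *pattern* is an $r$-tuple of constants, names and wildcards. Let $\mu_i(\pi)$ be the fraction of cells $j\le i$ that fit the pattern $\pi$. The poll returns any *report*, meaning a vector $a$ of nonnegative multiples of $1/g$ with
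$$\mu_i(\pi)-2/g\le a(\pi)\le\mu_i(\pi)\quad\text{for all }\pi .$$

Each cell fits $2^r$ patterns, so $\sum_\pi\mu_i(\pi)=2^r$. A report is therefore stored in a fixed number of registers, as a sorted list of at most $g2^r$ patterns with repetitions.

The last register of the last cell is the next token. A program *solves* a task if all its runs, whatever the reports and fresh names, give acceptable continuations. Programs commute with order-preserving renamings.

We will often turn an estimate $b$ into a report $R(b)$. Subtract $1/(2g)$ from each entry, replace negative entries by zero, and round down to a multiple of $1/g$. Then:

**(9)** If $\|b-\mu_i\|_\infty\le1/(2g)$, then $R(b)$ is a permitted report at cell $i$.

## 6 Implementational Level: Compiling and Decompiling

### 6.1 From Programs to Networks

Suppose a program solves a task. Fix $n$ and put $M=n+t(n)$, which also bounds the text length. Encode registers by one-hot vectors. Local steps and shifts are then instances of (5e).

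Each test is an inner product of one-hot vectors, and a product of tests is an inner product of their tensor products. The $\pm1$ truth value of a Condition is a polynomial in its tests. Hence there are maps $\mathsf q,\mathsf k$ into the unit ball whose inner product is $+\gamma$ on matches and $-\gamma$ otherwise, with $\gamma>0$ independent of $M$. For values, use the registers to be copied and a "found" flag, scaled to unit length. If $\eta\le\gamma/4$, a recency head now selects the cell required by a rightmost production.

Call a leftmost production *safe* if the start cell never matches and all matching cells agree on the copied registers. To implement one, give the start cell the key $0$ and a value meaning "not found". Take $\beta=(2/\gamma)\log(M/\eta)$.

If matches exist, they lead all other scores by at least $\gamma/2$. Otherwise the start cell does. The remaining cells receive total weight at most $\eta$, so the output is within $3\eta$ of the desired value. The same head, with no matches, can read the start cell's registers. Appendix A reduces every leftmost production to these operations.

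For a poll, take $\beta=0$ and let a cell's value be the indicator vector of the patterns it fits, divided by $2^{r/2}$. Rescale the output and apply $R$. By (9), this gives a report when $\eta2^{r/2}\le1/(2g)$.

A small enough $\eta$, depending only on the program, lets every copied register be recovered by rounding. So the task is reliably solved.

For programs without polls, ordinary ReLU networks of size polynomial in $M$ suffice as the cell-wise maps. A ramp rounds each coordinate to 0 or 1, and there are then only polynomially many possible inputs to tabulate.

### 6.2 Every Large Vocabulary Contains a TPR

For the converse we must control vectors of unbounded dimension. Fix a finite set $K$ of constants and a length $r$, and write $Z(A)=(K\cup A)^r$ for a set $A$ of names. Let $\mathrm{nm}(z)$ be the set of names in $z$. For $C\subseteq\mathrm{nm}(z)$, let $I(C,z)$ be the set of ranks of its elements within $\mathrm{nm}(z)$.

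By a *TPR* we mean a map
$$\Psi(z)=\sum_{C\subseteq \mathrm{nm}(z)}\rho\big(\tau(z),I(C,z)\big)\otimes e_C .$$
The finitely many vectors $\rho$ are its roles. The fillers $e_C$ are orthonormal; one may take $e_C$ to be the tensor product of the one-hot codes of the names in $C$. The inner product of two TPRs, evaluated at $z$ and $z'$, depends only on the two types and on which entries of $z$ equal which entries of $z'$.

**(10) TPR Lemma.** *Fix $K,r,h,m$ and $\delta>0$. Let $A$ be large enough in terms of these parameters, and let $\phi_1,\dots,\phi_h$ be any maps from $Z(A)$ into a Euclidean unit ball. Then there are $A'\subseteq A$ of size $m$, TPRs $\Psi_1,\dots,\Psi_h$ with values in a unit ball, and a linear map $U$ of norm at most 1, such that on $Z(A')$*
$$|\langle\phi_a(z),\phi_b(z')\rangle-\langle\Psi_a(z),\Psi_b(z')\rangle|\le\delta,\qquad \|\phi_a(z)-U\Psi_a(z)\|\le\delta .$$

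*Proof.* We use Ramsey's theorem in this form: any coloring of tuples of fixed length with a fixed number of colors depends only on the type, on a subset whose size tends to infinity with $|A|$.

Suppose there are counterexamples with $|A|\to\infty$. Color concatenations $zz'$ by their inner products, rounded more and more finely. We obtain subsets of growing size on which $\langle\phi_a(z),\phi_b(z')\rangle$ is within $o(1)$ of a function of $a,b$ and $\tau(zz')$. Pass to a subsequence along which these finite tables converge.

The limit table defines a positive semidefinite kernel on tuples whose names are rational numbers, since each finite submatrix is a limit of Gram matrices. Realize it by vectors $f_a(z)$ in the unit ball of a Hilbert space.

*Order between the two tuples is irrelevant.* Let $u$ occur only in $z$ and $v$ only in $z'$. Suppose an open interval contains $u$, $v$ and no other name of either tuple. For $s$ in this interval, let $y_s$ be $f_a(z)$ with $u$ replaced by $s$.

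The $y_s$ have equal norms, and by symmetry all distinct pairs of them have the same inner product. So the averages of two disjoint sets of $d$ such vectors are at distance $O(d^{-1/2})$. Choose one set below $v$ and one above, take inner products with $f_b(z')$, and let $d\to\infty$. This shows that moving $u$ past $v$ leaves the inner product unchanged.

Such moves connect all interleavings of the unshared names. The inner product is therefore a function $G(\alpha,\alpha')$ of $\alpha=(a,\tau(z),I)$ and $\alpha'=(b,\tau(z'),I')$, where $I$ and $I'$ are the ranks of the shared names.

*Constructing the roles.* Suppose $|I|=|I'|=d$. For $J\subseteq[d]$, let $\alpha_J$ retain those elements of $I$ whose places in $I$ belong to $J$. Put
$$\Gamma(\alpha,\alpha')=\sum_{J\subseteq[d]}(-1)^{d-|J|}G(\alpha_J,\alpha'_J).$$
Fix rationals $c_1<c_1'<\dots<c_d<c_d'$. For a given $\alpha$, choose suitably ordered names for the ranks outside $I$, avoiding the intervals $[c_j,c'_j]$. Fill the $j$th rank in $I$ with either $c_j$ or $c_j'$. Let $D(\alpha)$ be the sum of the resulting $2^d$ vectors, signed by the parity of the number of primed choices.

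If the outside names of two such sums are disjoint, expanding gives
$$\langle D(\alpha),D(\alpha')\rangle=2^d\,\Gamma(\alpha,\alpha').$$
Average each $D(\alpha)$ over many mutually disjoint choices. The Gram matrix of these averages tends to $2^d\Gamma$. Thus, for each $d$, $\Gamma$ is positive semidefinite and is the Gram matrix of some vectors $\rho(\alpha)$. With these roles, Möbius inversion gives
$$\langle f_a(z),f_b(z')\rangle=\langle\Psi_a(z),\Psi_b(z')\rangle .$$

*Returning to finite sets.* Take $m$ names from each of the growing subsets. Let $X$ have the vectors $\phi_a(z)$ as columns, and let $Y$ have the $\Psi_a(z)$. Then $X^\top X\to Y^\top Y$. Write the polar decompositions $X=V(X^\top X)^{1/2}$ and $Y=W(Y^\top Y)^{1/2}$, and put $U=VW^\top$. Continuity of the matrix square root gives $\|X-UY\|\to0$. Both inequalities eventually hold, a contradiction. ∎

### 6.3 From Networks to Programs

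Suppose a task is reliably solved. Pass to a subsequence of the networks along which each of the $LH$ heads is of one kind:

- *sharp*, a softmax head with $\beta\to\infty$;
- *soft*, a softmax head with $\beta\le B$ for a fixed $B$;
- a recency head.

Fix $n_0$, put $N=n_0+t(n_0)$, and take a network far along this subsequence. It should be correct on prompts of length at most $n_0$, and its sharp heads should satisfy $Ne^{-\beta\eta}\le\eta/2$. It should also have enough names for the $L+1$ restrictions below to leave $N$ of them.

We build one block of steps per layer, maintaining this invariant.

**(11)** After $\ell$ blocks there are a set $A_\ell$ of names and a map $\Phi_\ell$ with the following property. Take any text of length at most $N$ with names in $A_\ell$, and any permitted reports. Some permitted errors make the network's state after layer $\ell$ equal to $\Phi_\ell(z_i)$ in every cell $i$, where $z_i$ is the program's state.

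For $\ell=0$ this is (5a). We extend each $\Phi_\ell$ arbitrarily to tuples that are not states.

Given (11), apply Lemma (10) with $\delta=\eta/2$ to the maps $\mathsf q\Phi_\ell,\mathsf k\Phi_\ell,\mathsf v\Phi_\ell$ of all heads in the next layer. Let $A_{\ell+1}$ be the resulting subset. Each head has an *ideal score*
$$\sigma(z,z')=\langle\Psi_{\mathsf q}(z),\Psi_{\mathsf k}(z')\rangle,$$
which is within $\eta/2$ of its error-free score. The new block writes $\tau(z_i)$ into a register, copies $z_{i-1}$, and handles each head as follows.

**Recency heads.** Choose the errors to make all scores ideal, and take $\zeta_i=0$. The condition $\sigma(z_i,z_j)\ge0$ is a Boolean combination of tests. One rightmost production retrieves the selected state.

**Sharp heads.** Classify the cells $j\le i$ by $\tau(z_j)$ and by the equalities between entries of $z_j$ and $z_i$. There are boundedly many classes, and each is described by a conjunction of tests and negated tests. Use one leftmost production per class to retrieve a representative.

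The ideal score is constant on each class, so some representative $j^*$ maximizes it over all cells. Break ties by a fixed order of the classes. Set $\xi_{ij^*}=\eta$, and set the other score errors to $-\eta$. Then $j^*$ leads by at least $\eta$, and the other cells receive total weight at most $Ne^{-\beta\eta}\le\eta/2$. A permitted $\zeta_i$ makes the output exactly $\mathsf v\Phi_\ell(z_{j^*})$.

**Soft heads.** Choose the errors to make all scores ideal. Write $z=z_i$ and $w(z')=e^{\beta\sigma(z,z')}$, and define
$$(P,Q)=\frac1i\sum_{j\le i}w(z_j)\,\big(\Psi_{\mathsf v}(z_j),\,1\big).$$
Before $\zeta_i$ is added, the output is within $\eta/2$ of $UP/Q$. Also $Q\ge e^{-B}$ and $\|P\|\le Q$.

Poll the registers $(z_j,\tau(z_j))$, and let $r$ be their number. We claim that $(P,Q)=\Lambda_z\mu_i$ for a linear map $\Lambda_z$ whose Euclidean operator norm is bounded in terms of $K$, $r$ and $B$ alone.

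Fix a set $C$ of names. The coefficient of $e_C$ in $w(z')\Psi_{\mathsf v}(z')$ has norm at most $e^B$, and it vanishes unless $C\subseteq\mathrm{nm}(z')$. It depends only on $\tau(z')$ and on which entries of $z'$ equal which elements of $E=C\cup\mathrm{nm}(z)$.

Write it as a sum over these possibilities, and expand each indicator that an entry lies outside $E$ as $1-\sum_{e\in E}[\text{entry}=e]$. The result is a combination of boundedly many pattern indicators, with bounded coefficients. Each of these patterns mentions every name in $C$, so a given pattern is used for at most $2^r$ sets $C$. The scalar $w(z')$ is treated like the case $C=\varnothing$.

Thus $\Lambda_z$ has bounded entries, with boundedly many nonzero entries in each block row and each column. This proves the claim.

Every report $a$ satisfies
$$\|a-\mu_i\|_2^2\le\|a-\mu_i\|_\infty\,\|a-\mu_i\|_1\le 2^{r+1}/g .$$
Put $(P',Q')=\Lambda_z a$. For $g$ large in terms of $K,r,B,\eta$, we have $Q'>0$ and $\|P'/Q'-P/Q\|\le\eta/2$. A permitted $\zeta_i$ therefore makes the output exactly $UP'/Q'$, which is a function of $z_i$ and the report.

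All arguments of the update (5e) are now functions of the program's new state. This defines $\Phi_{\ell+1}$ and restores (11).

**The next token.** Let $\mathrm{out}(z)$ be the token produced from $\Phi_L(z)$. Restrict the names once more, by Ramsey's theorem, so that two things hold:

- the type of $z$ determines whether $\mathrm{out}(z)$ is reserved, and if so, which token it is;
- the type of $(z,c)$ determines whether $\mathrm{out}(z)$ is the name $c$.

Keep every second name, leaving an unused one above each, and call the kept set $A$. For $z$ over $A$, the output cannot be a name $c\in A\setminus\mathrm{nm}(z)$, because the unused name above $c$ would give the same type and would also have to be the output.

So the output is a reserved token or a register determined by $\tau(z)$, or else a name outside $A$. A final local step handles the first two cases. In the third it emits an end token; by (7), this case never arises while continuing a prompt over $A$ of length at most $n_0$.

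**One program for all lengths.** Take any run of this program on a prompt of length at most $n_0$, and truncate it to $N$ tokens. Rename it into $A$, preserving order. By (11) it is now a run of the network, so it ends acceptably. By (4b), so does the original run.

The numbers of constants, registers and steps, and the poll precisions, do not depend on $n_0$ or on the chosen network. The required Ramsey sizes can therefore be fixed in advance, and only finitely many programs can arise. One of them arises for arbitrarily large $n_0$, and that program solves the whole task.

Together with Sec. 6.1, this proves:

**(12) Equivalence Theorem.** *A semantics-free task is reliably solved, in the sense of (7), by networks with only softmax heads if and only if a program without rightmost productions solves it. It is reliably solved with recency heads allowed if and only if some program solves it. Both statements hold with or without fresh names.*

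## 7 Power of the Framework: P, PSPACE and Decidability

### 7.1 What a Program Remembers

Fix a program that solves a task without fresh names, and a prompt $x$ containing $k$ distinct names. There are only $\mathrm{poly}(k)$ possible states and patterns.

The *memory* after $T$ cells consists of the last cell's final state and one table per production. For every possible querying state, the table records what the production would retrieve from the first $T$ cells. The memory, the next token and the next reports determine the next cell and the next memory, in time $\mathrm{poly}(k)$.

Let $S$ bound the number of distinct memories along any one text. In general we may take $S=2^{\mathrm{poly}(k)}$. Without rightmost productions we may take $S=\mathrm{poly}(k)$, because each table entry is filled at most once.

### 7.2 Skipping Ahead in the Chain of Thought

Reports depend on counts, which can grow without bound. We will follow one particular run while keeping only a coarse estimate of its frequencies. New text dilutes old estimation errors, so they do not accumulate.

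Let $\mu_T$ be the concatenated frequency vectors of all polls after $T$ cells. For $T'\ge T$,
$$\|\mu_{T'}-\mu_T\|_\infty\le1-T/T'. \tag{13}$$
Let $g\ge1$ bound the poll precisions, and put $\lambda=1/(8g)$ and $T_0=2S/\lambda^2$.

An *estimate* is a vector $b$ of nonnegative multiples of $\lambda^2$, with total at most $2^r$ for each poll of $r$ registers. It distributes boundedly many units among $\mathrm{poly}(k)$ patterns, so there are only $\mathrm{poly}(k)$ estimates.

Say that $(m,b)$ *tracks* a run at a time $T\ge\max(T_0,|x|)$ if $m$ is its memory and $\|b-\mu_T\|_\infty\le2\lambda$. To obtain a first such pair, simulate the run up to time $\max(T_0,|x|)$ with exact counts, using the reports $R(\mu_i)$. If it has not ended, round its frequencies down to multiples of $\lambda^2$.

**(14) A jump from $(m,b)$**

- a. Generate from $m$, using the reports $R(b)$ at every step. Within $S$ steps, either an end token appears or a memory repeats.
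- b. In the first case, return that token.
- c. Otherwise let $m'$ be the first memory to repeat, and let $\nu$ be the average of the pattern indicators around its cycle. Round $(1-\lambda)b+\lambda\nu$ down to multiples of $\lambda^2$, obtaining an estimate $b'$. Move to $(m',b')$.

The jump does not refer to $T$. We show that it nevertheless describes a permitted extension of any run tracked by $(m,b)$.

By (13), the frequencies stay within $4\lambda=1/(2g)$ of $b$ until time $T/(1-2\lambda)$. By (9), the frozen reports are permitted until then. Since $S\le\lambda T$, this covers the steps in (14a), so a token returned in (14b) ends a permitted run.

In case (14c), continue around the cycle until the first time $T'\ge T/(1-\lambda)$ at which the memory is $m'$. Then
$$T'\le\frac{T}{1-\lambda}+S\le\frac{T}{1-2\lambda},\qquad \Big|\frac{T}{T'}-(1-\lambda)\Big|\le\frac ST .$$
The new cells consist of at most $S$ initial cells followed by whole cycles. Hence
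$$\|\mu_{T'}-(1-\lambda)\mu_T-\lambda\nu\|_\infty\le 2S/T\le\lambda^2 .$$
Adding the old error and the rounding error gives
$$\|b'-\mu_{T'}\|_\infty\le(1-\lambda)\,2\lambda+\lambda^2+\lambda^2=2\lambda .$$
So $(m',b')$ tracks the extended run.

No pair can occur twice. If one did, the jumps would repeat forever and describe an infinite run, whereas every run of the program ends. All the memories lie on a single run, so there are at most $S\cdot\mathrm{poly}(k)$ jumps.

When $S$ is polynomial, the whole procedure takes polynomial time. In general it takes polynomial space, since counters of $\mathrm{poly}(|x|)$ bits suffice for the initial simulation, for finding cycles, and for computing $\nu$. This gives:

**(15) Jump Lemma.** *Suppose a program solves a task without fresh names. The end token of some acceptable continuation can be computed from the prompt in polynomial space. If the program has no rightmost production, it can be computed in polynomial time.*

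### 7.3 Programs for Turing Machines

For the matching lower bounds, consider indexed prompts $a_1w_1\cdots a_nw_n\,?$. The case $n=1$ is handled by a table.

Shifts and leftmost productions retrieve $a_1$, $a_n$, and the bit, predecessor and successor of any $a_i$. For fixed $c$, the $c$-tuples of names therefore serve as base-$n$ numerals. Incrementing, decrementing, and testing for the first or last numeral take a fixed number of steps.

Write the computation of a one-tape machine as rows over a finite set of reserved tokens, with the control state recorded in the scanned square. Each entry is a fixed function of the three above it, where missing entries count as blank.

**(16) Three simulations**

- a. *Polynomial time.* Choose $c$ so that time and space are below $n^c$. Print records $(h,s,y)$ in lexicographic order, where $h$ and $s$ are numerals for the row and column, and $y$ is the entry. Shifts let a cell see the previous record and the part of the current one already printed. Row zero is read from the prompt. For later rows, three leftmost productions retrieve the records at $(h-1,s-1)$, $(h-1,s)$ and $(h-1,s+1)$.
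- b. *Polynomial space.* Choose $c$ so that space is below $n^c$. Replace $h$ by a reserved tag, which is `first` in row zero and then alternates between `odd` and `even`. The rightmost record with a given column and a tag different from the current one belongs to the previous row. Retrieve the three entries this way.
- c. *Any halting machine.* Proceed as in (a), with single names as numerals. At the end of each row, print the last name followed by `new`. Treat the supplied name as its successor, found by the same kind of lookup. Row $h$ then has $n+h$ columns, which is enough, and a name for the next row is always available.

Each program prints `yes` or `no` after recording a halting state. None uses polls or the order of names, so its runs define a semantics-free task.

Say that networks *decide* a language $X\subseteq\{0,1\}^+$ if they reliably solve a task on all indexed prompts whose acceptable continuations end in the correct `yes` or `no`. The lower bounds follow from (16) and (12). The upper bounds follow from (12) and (15), or, with fresh names, from (12) and direct simulation of one run. This establishes:

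**(17) Capture Theorem.** *On indexed prompts, reliable networks in the sense of (5)–(7) decide*

- *a. exactly the languages in P, with softmax heads alone;*
- *b. exactly the languages in PSPACE, with recency heads added;*
- *c. exactly the decidable languages, with fresh names, whether or not recency heads are present.*

In particular, recency heads enlarge the class in (a) if and only if $\mathrm P\ne\mathrm{PSPACE}$.

### 7.4 Two Unconditional Limits

*Reassignment.* A shift and a rightmost production solve this task. Suppose that a program without rightmost productions or fresh names also solved it. Take $k$ names, and a list of assignments that, after its first $T_0$ tokens, passes through all $2^k$ valuations. Process the list with the reports $R(\mu_i)$.

Along this list, the memory and the rounded-down estimate $b$ take only $\mathrm{poly}(k)$ values. For large $k$, two prefixes with different valuations therefore share both. Append to each the same two-token query about a name on which they differ, using the reports $R(b)$. The estimation error is at most $\lambda^2+2/T_0\le2\lambda$, so one pair tracks both runs. The jumps then give the same answer for both, a contradiction.

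*Repeated symbols.* If tokens may repeat within a constituent, templatic generation includes copying an arbitrary string $w$ over two names, through the prompt $\mathsf Q\,c\,\mathsf A\,c\,.\,\mathsf Q\,w\,\mathsf A$.

Here $k\le3$, so $S$, $T_0$ and the number of jumps are bounded, even with rightmost productions. By Sec. 7.2, each such prompt has an acceptable continuation of the form $u_0v_1^{e_1}u_1\cdots v_d^{e_d}u_d$, with $d$ and all $|u_j|,|v_j|$ bounded by a constant. All words of this form together have only polynomially many factors of each length. They cannot contain every $w$.

With (12), we conclude:

**(18) Separation Theorem.** *Consider reliable networks without fresh names, allowing any chain of thought before the answer. Reassignment is solvable with recency heads and unsolvable without them. Templatic generation is solvable with softmax heads under the constraints of Sec. 3. If tokens may repeat within constituents, it is unsolvable even with recency heads.*

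## 8 Discussion and Future Work

### 8.1 What the Results Show

For reliable networks, the question raised by Smolensky et al. has a positive answer for two components. If no program of the form (8) solves a task without recency, or without fresh names, then no choice of weights does. Extra width and richer MLPs cannot substitute for either feature.

The proof also explains why exact matching is the right primitive. On a suitable part of any large vocabulary, bounded inner products can relate the names in two cells only through equality, up to a small error. On that part, and in the perturbed runs of (11), queries, keys and values are close to linear images of TPRs.

### 8.2 The Role of the Assumptions

Take an undecidable set of lengths. A network with arbitrary cell-wise maps can decide it as soon as some cell knows $n$. Each of the following changes makes that possible, and so invalidates (17):

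- With no errors, uniform attention to the start token returns $1/i$.
- With absolute positional encodings, the last cell knows its position.
- Without renaming, the prompt can list the names $1,\dots,n$.
- A network allowed to choose new names can print $1,2,\dots$ alongside $a_1,a_2,\dots$.
- Repeat blocks or residual-stream recurrence can pass a counter between cells.

There is thus no conflict with the Turing universality of PSL, whose proof uses positions and repeat blocks.

### 8.3 Limitations and Next Steps

The theorems concern families of networks, under worst-case errors and renamings. The vocabulary sizes required by the Ramsey arguments are enormous, so the proofs do not identify the mechanism of any particular trained model. They do not cover rotary encodings in global heads, or temperatures that vary with position. Natural next steps are a quantitative version for randomly embedded names, and an account of when training finds reliable networks.

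## Appendix A. Reducing Leftmost Productions to Safe Productions

With equalities alone, it suffices to flag the first occurrence of each key, as noted by Li et al. (2026). For negated tests we add a bounded search tree, in the manner of Monien (1985).

Each cell can read and test the start cell separately, so we ignore that cell below. A shift lets a production examine the cells strictly before $i$. A production that only asks whether a match exists is safe, as is one with at most one match.

Write the Condition as
$$\mathrm{key}[j]=\mathrm{query}[i],\qquad u_a[j]\ne v_a[i]\quad(a=1,\dots,d).$$
For each key value $\kappa$ and each sequence $\omega$ of distinct indices from $[d]$, define a cell $c_\omega(\kappa)$ recursively. It is the first cell $j$ with key $\kappa$ such that
$$u_a[j]\ne u_a[c_{\omega'}(\kappa)]\quad\text{for every prefix }\omega'a\text{ of }\omega .$$
It is undefined if there is no such cell, or if one of the earlier cells $c_{\omega'}(\kappa)$ is undefined. Any cell satisfying these requirements lies strictly after each $c_{\omega'}(\kappa)$, since it meets that cell's requirements and differs from it.

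By induction on $|\omega|$, each cell can determine whether it is $c_\omega$ of its own key:

1. It retrieves the already flagged cells $c_{\omega'}$ for that key. Each retrieval has at most one match.
2. It marks itself eligible if all are found and the inequalities hold.
3. It flags itself if it is eligible and no earlier cell with the same key is eligible.

Cell $i$ now retrieves all the cells $c_\omega(\mathrm{query}[i])$ up to position $i$. Starting from the empty sequence, it proceeds by local steps. If $c_\omega$ was not found, there is no match. If $c_\omega$ satisfies the whole Condition, it is selected. Otherwise choose an index $a$ with $u_a[c_\omega]=v_a[i]$, and continue with $\omega a$.

Along this walk, $c_\omega$ is the first cell with the required key that satisfies the negated tests indexed by $\omega$. The chosen index is therefore always new. The walk ends after at most $d$ moves, and it selects the leftmost match whenever one exists. ∎
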